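# Swendsen-Wang Cuts Beyond the Ising Model: Polynomial Mixing and Sharp Thresholds for a Class of Ferromagnetic Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barbu and Zhu proved that their Swendsen-Wang cuts algorithm converges to an arbitrary posterior, and left its rate of convergence open. We extend their acceptance formula to clusters with mixed labels and to links with more than two vertices. We then prove that the resulting sampler, combined with Gibbs updates, mixes in polynomial time for a class of non-Ising posteriors on every graph and at every temperature. These posteriors have nonnegative bilinear couplings, linear data terms of one sign, and symmetric label laws satisfying an explicit condition. The class includes the uniform law on $Q$ equally spaced grey levels, where for $Q\ge4$ the original algorithm can be exponentially slow whatever its edge probabilities. For the labels $-1,0,1$ we find the exact threshold. If the label law gives $0$ probability at most $2/3$, the original cuts with Gibbs updates mix in polynomial time. Above $2/3$ they can be exponentially slow, and sampling is #BIS-hard. For binary labels, we also allow cliques of bounded size $k$ that reward agreement by a factor of at least $1+2^k/4$. The constant $1/4$ is optimal as $k$ grows, unless #BIS can be approximated efficiently.

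**Index Terms**—Swendsen-Wang, cluster sampling, mixing time, Blume-Capel model, higher-order potentials, windable functions.

## 1 Introduction

Segmentation and restoration can be posed as sampling the labels of a graph from a posterior distribution. The Gibbs sampler [11] applies to any posterior, but it changes one label at a time and can need exponentially many steps when labels are strongly coupled. The Swendsen-Wang (SW) method [26] changes whole clusters, but was designed for Ising and Potts models.

Barbu and Zhu [1] removed this restriction. Their main theorem gives an acceptance probability, computed from the edges cut around a cluster, that makes cluster relabeling reversible for an arbitrary posterior. The theorem gives no rate, and they name convergence bounds in the presence of data as a problem for further study. It is therefore natural to ask whether the speed of SW survives outside the Ising model.

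We prove that it does for a class of ferromagnetic posteriors with data of one sign. The argument has three ingredients.

1. *Reflection.* A cluster may contain several labels, and a move reverses all their signs.
2. *Signs and magnitudes.* Cluster moves equilibrate the signs of the labels. Gibbs updates then only have to equilibrate their absolute values.
3. *Winding.* One variance inequality controls both tasks. It is proved by exchanging closed trails between two even subgraphs.

The paper makes three contributions. First, Theorem 1 extends the acceptance formula of [1], and Proposition 1 shows that an extension is needed. Second, Theorem 3, our main result, gives a polynomial mixing bound for the *admissible* posteriors of Section 2. Third, Theorems 4 and 5 show that admissibility is the exact boundary of tractability for three labels, and the asymptotic boundary for large cliques. Here hardness is relative to #BIS, the problem of approximately counting independent sets in bipartite graphs [5].

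These results relate to three lines of earlier work.

First, reflected clusters are due to Wolff [27] and Brower and Tamayo [3]. General bond rules appear in Edwards and Sokal [6], Niedermayer [25], and Kandel and Domany [21]. Theorem 1 is a short combination of those ideas with the cancellation in [1]. The new content of this paper lies in the rates and thresholds.

Second, Guo and Jerrum [16], building on Jerrum and Sinclair [18], proved polynomial mixing of SW for the ferromagnetic Ising model on all graphs. Fields of one sign are treated in [8], [4], and a faster zero-field sampler is given in [9]. Gaudron [10] studied SW rates for segmentation. We enlarge the class of models and do not improve the Ising exponents. Our proof uses McQuillan's winding method [24], and admissibility is a generating-function form of the criterion of Huang, Lu, and Zhang [17]. The transfer from subgraphs to other variables adapts the idea of [16].

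Third, Griffiths [15] represented some label laws by sums of ferromagnetic Ising spins, so Ising samplers apply to them. For three labels this is possible only when $0$ has probability at most $1/2$, since the Lee-Yang property fails beyond that value. We know of no earlier polynomial-time sampler for all graphs and temperatures between $1/2$ and $2/3$. The value $2/3$ is known as the mean-field tricritical point [2] and as the limit of the GHS inequality [7]. For cliques of size $k$ with reward $1+a$, Liu, Sinclair, and Srivastava [23] approximate the partition function when $a\ge2^{k-1}\cos^{k-1}(\pi/(k-1))$, degrees are bounded, and the field is nonzero. Our condition $a\ge2^{k-2}$ is less restrictive for $k\ge9$, and we allow zero field and unbounded degrees.

Section 2 defines the posteriors. Section 3 reviews SW cuts and their limitations. Section 4 presents the extended algorithm and its analysis. Section 5 gives the two thresholds, and Section 6 discusses what remains open.

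## 2 Bayesian Formulation of the Labeling Problem

### 2.1 Ferromagnetic Posteriors

A *label law* is a symmetric probability distribution whose support is a finite subset of $[-1,1]$ containing $\pm1$. Let $G=(V,E)$ be a graph with $N$ vertices. Vertex $v$ has a label law $\rho_v$ and takes labels in its support. We call $v$ *binary* if that support is $\{-1,1\}$. Let $\mathcal K$ be a family of sets of binary vertices, called *cliques*.

We study posteriors of the form

$$
\pi(x)\propto\prod_v\rho_v(x_v)\,
\exp\Big\{\sum_{uv\in E}J_{uv}x_ux_v+\sum_vh_vx_v+\sum_{A\in\mathcal K}\beta_A\mathbf 1(x\text{ is constant on }A)\Big\},\tag{1}
$$

where $J_{uv}\ge0$, $h_v\ge0$, and $\beta_A>0$. All parameters, including the label laws, may depend on the observed image. Some restriction on the signs of the $h_v$ is to be expected, because arbitrary signs make even the Ising model #BIS-hard [12].

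Let $k$ be the larger of $2$ and the maximum clique size. Put $\rho_*=\min_v\rho_v(1)$ and

$$
L=N+\sum_{e\in E}(1+J_e)+\sum_vh_v+\sum_{A\in\mathcal K}(|A|+\beta_A).
$$

The smallest probability $\pi_{\min}$ of a labeling satisfies $\log(1/\pi_{\min})\le2L+\sum_v\log(1/\min_s\rho_v(s))$. Below, "polynomial" means polynomial in $L$, $2^k$, $1/\rho_*$, and $\log(1/\pi_{\min})$. The letter $C$ denotes absolute constants.

### 2.2 Admissible Label Laws

For a label law $\rho$, let $F(y)=\sum_s\rho(s)e^{ys}$. We call $\rho$ *admissible* if, for every $\ell\ge0$, the product $F^{(\ell)}(y)F^{(\ell)}(z)$ is a power series in

$$X=y^2+z^2\qquad\text{and}\qquad Y=yz$$

with nonnegative coefficients. The posterior (1) is *admissible* if every $\rho_v$ is admissible and every clique satisfies

$$
|A|\le3\qquad\text{or}\qquad e^{\beta_A}-1\ge2^{|A|-2}.\tag{2}
$$

Admissibility places no condition on the graph or on the sizes of $J$ and $h$.

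**Lemma 1.** *The following label laws are admissible:*

*(a) every law for which $F$ has only imaginary zeros, including the uniform law on $Q\ge2$ equally spaced labels;*

*(b) every label law on $\{-1,0,1\}$ with $\rho(0)\le2/3$.*

**Proof.** (a) As a function of $y^2$, $F$ is entire of order at most $1/2$. Hadamard's theorem gives $F(y)=\prod_j(1+y^2/\alpha_j^2)$ with real $\alpha_j$. By the Gauss-Lucas and Hurwitz theorems, every derivative also has only imaginary zeros. Hence $F^{(\ell)}(y)=cy^\epsilon\prod_j(1+y^2/\gamma_j^2)$, where $c>0$, $\epsilon\in\{0,1\}$, and the $\gamma_j$ are real. Therefore

$$
F^{(\ell)}(y)F^{(\ell)}(z)=c^2Y^\epsilon\prod_j\big(1+X/\gamma_j^2+Y^2/\gamma_j^4\big).
$$

The uniform law has $F(y)=\sinh(Qay)/(Q\sinh ay)$ with $a=1/(Q-1)$, whose zeros are imaginary.

(b) Here $F$ is proportional to $c+\cosh y$, where $c=\rho(0)/(1-\rho(0))\le2$. For $\ell\ge1$ the product formula above applies. For $\ell=0$ and $n\ge1$, the part of degree $2n$ in $(c+\cosh y)(c+\cosh z)$, multiplied by $(2n)!$, is

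$$
c(y^{2n}+z^{2n})+\tfrac12\big[(X+2Y)^n+(X-2Y)^n\big].
$$

By Waring's formula for power sums, this equals

$$
\sum_{0\le j\le n/2}\left[4^j\binom n{2j}+(-1)^jc\,\frac n{n-j}\binom{n-j}j\right]X^{n-2j}Y^{2j}.
$$

We have $n/(n-j)\le2$ and $\binom{n-j}j=\binom{n-j}{n-2j}\le\binom n{2j}$. Since $2c\le4^j$ for $j\ge1$, every coefficient is nonnegative. □

### 2.3 Speed of a Markov Chain

For a $\pi$-reversible chain $P$, let $\tau(\varepsilon)$ be the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from every starting state. The Dirichlet form of $P$ is

$$\mathcal E(f)=\tfrac12\sum_{x,x'}\pi(x)P(x,x')(f(x)-f(x'))^2.$$

We use two standard facts [22, Chapters 7, 12, and 13]. If $\operatorname{Var}_\pi f\le B\mathcal E(f)$ for all $f$, where $B\ge2$, and all eigenvalues of $P$ are at least $-1/2$, then

$$
\tau(\varepsilon)\le\big\lceil B\log(1/(\varepsilon\pi_{\min}))\big\rceil.\tag{3}
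$$

For every set $S$ of states,

$$
\tau(1/4)\ge\frac{\min\{\pi(S),\pi(S^c)\}}{4\sum_{x\in S,\,x'\notin S}\pi(x)P(x,x')}.\tag{4}
$$

## 3 Swendsen-Wang Cuts and Their Limitations

### 3.1 The Original Algorithm

We consider the algorithm of [1] with a fixed label set. Each edge $e$ whose endpoints agree is turned on with probability $q_e<1$. One connected component $V_0$ is selected, either uniformly (SWC-1) or as the component of a uniform seed vertex (SWC-2). A new common label is proposed for $V_0$ and accepted with the probability in [1, Theorem 2]. In SWC-3, the label is drawn so that acceptance is certain.

Call a $\pi$-reversible chain *monochromatic* if each move replaces one label by one other label on some set of vertices. The three versions are monochromatic for all edge probabilities. So are the Gibbs sampler and all mixtures of these chains.

### 3.2 The Difficulty with Monochromatic Clusters

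We use a mean-field bottleneck, as Gore and Jerrum [14] did for the Potts model. Take the complete graph with a common label law $\rho$, couplings $\beta/N$, a common field $h$, and no cliques. Let $p$ be a histogram of label frequencies, with mean $m$. By Stirling's formula, the labelings with histogram $p$ have total weight

$$
\exp\big\{-N\big[\mathrm{KL}(p\|\rho)-\beta m^2/2-hm\big]+O(\log N)\big\}.\tag{5}
$$

Let $I$ be the Legendre transform of $\psi=\log F$. For $|m|<1$, the minimum of $\mathrm{KL}(p\|\rho)$ at mean $m$ is $I(m)$. It is attained only at $\rho^t(s)\propto\rho(s)e^{ts}$, where $\psi'(t)=m$. Thus the dominant histograms correspond to the minimizers of

$$\Psi(m)=I(m)-\beta m^2/2-hm.$$

There are finitely many minimizers, since $\Psi$ is analytic on $(-1,1)$ and $\Psi'(m)\to\pm\infty$ as $m\to\pm1$.

**Lemma 2.** *Use fields $h_N\to h$. Suppose that any two dominant histograms for $(\beta,h)$ differ in at least three coordinates. Suppose also that $\pi(m>m_0)\to1/2$ for some $m_0$ that does not minimize $\Psi$. Then there is $c>0$ such that, for large $N$, every monochromatic chain has $\tau(1/4)\ge e^{cN}$.*

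**Proof.** A move changes at most two coordinates of the histogram. Choose neighborhoods of the dominant histograms so small that no move joins two of them and each lies on one side of $m_0$. By (5), the states outside these neighborhoods have exponentially small probability. Every move out of $\{m>m_0\}$ starts or ends at such a state. Apply (4). □

**Proposition 1.** *For the uniform law on $Q\ge4$ equally spaced labels, there are admissible posteriors with $L=O(N^2)$ on which every monochromatic chain has $\tau(1/4)\ge e^{cN}$.*

**Proof.** Take $h=0$ and $\beta>1/\psi''(0)$. Then $\Psi''(0)<0$, so $0$ is not a minimizer, and $\pi(m>0)\to1/2$ by symmetry. For $t\ne t'$, the ratio $\rho^t(s)/\rho^{t'}(s)$ is strictly monotone in $s$. Distinct dominant histograms therefore differ in at least $Q-1\ge3$ coordinates, and Lemma 2 applies. □

Thus better edge probabilities cannot suffice. The clusters must be allowed to contain different labels.

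## 4 Labeling by Reflected Swendsen-Wang Cuts

### 4.1 Link Probabilities and the Acceptance Formula

In this subsection, $\pi$ is any positive distribution on a finite product of label sets. Let a finite group $\Gamma$ act on each label set. Fix a family of subsets of $V$, called *links*. Each link $A$ has a probability $q_A(x)\in[0,1)$ that depends only on $x_A$ and is unchanged when one element of $\Gamma$ is applied to all of $x_A$.

From $x$, turn on the links independently with these probabilities. Select a connected component $V_0$ by a randomized rule that depends only on which links are on. Draw $\gamma\in\Gamma$ with some probability $p(\gamma\mid V_0,x)$, and apply it on $V_0$ to obtain a proposal $x'$. The *cut* $\mathcal C(V_0)$ consists of the links that meet both $V_0$ and its complement.

**Theorem 1.** *The chain is reversible for $\pi$ if the proposal is accepted with probability*

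$$
\alpha=\min\left\{1,\ \prod_{A\in\mathcal C(V_0)}\frac{1-q_A(x')}{1-q_A(x)}\cdot\frac{p(\gamma^{-1}\mid V_0,x')}{p(\gamma\mid V_0,x)}\cdot\frac{\pi(x')}{\pi(x)}\right\}.\tag{6}
$$

**Proof.** Selecting $V_0$ requires every link in its cut to be off. All other links have the same probabilities at $x$ and at $x'$. Hence the probabilities of selecting $V_0$ at these two states are $R\prod_{\mathcal C(V_0)}(1-q_A(x))$ and $R\prod_{\mathcal C(V_0)}(1-q_A(x'))$, with a common factor $R$. Formula (6) therefore balances the move $(x,V_0,\gamma)$ against $(x',V_0,\gamma^{-1})$. Sum over all moves from $x$ to $x'$. □

To recover [1, Theorem 2] for a fixed label set, let $\Gamma$ contain all permutations, take $q_{uv}(x)=q_{uv}\mathbf 1(x_u=x_v)$, and propose transpositions.

### 4.2 The Reflected Algorithm and a Variance Inequality

For the posterior (1), let $\Gamma=\{\pm1\}$ act by multiplication. The links are the edges and the cliques, with

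$$
q_{uv}(x)=1-e^{-2J_{uv}(x_ux_v)^+},\qquad
q_A(x)=(1-e^{-\beta_A})\mathbf 1(x\text{ is constant on }A).\tag{7}
$$

**Reflected Swendsen-Wang Cuts: SWC-R**

```
Repeat:
  With probability 1/2:
    1. Resample a uniform vertex from its conditional distribution.
  Otherwise:
    2. Turn on the links independently according to (7).
    3. Let V0 be the component of a uniform seed vertex.
    4. Reverse the signs on V0 with probability (6).
```

Each cut factor in (6) cancels the change in the corresponding factor of (1). The labels in a component all have the same sign, so

$$
\alpha=\exp\Big\{-2\sum_{v\in V_0}h_vx_v^+\Big\}.\tag{8}
$$

The analysis uses an auxiliary model. A *network* is a finite loopless multigraph with edge weights $\theta_e\in(0,1]$ and a label law $\rho_v$ at each node. Its distribution is

$$
\lambda(s)\propto\prod_v\rho_v(s_v)\prod_{e=uv}(1+\theta_es_us_v).\tag{9}
$$

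Let $\Theta=\sum_e\theta_e$. Write $r=(|s_v|)_v$ for the vector of magnitudes, and $r^v$ for $r$ with coordinate $v$ replaced by $1$.

**Theorem 2.** *Suppose that every node has degree at most three or has an admissible label law. Then every function $g$ of the magnitudes satisfies*

$$
\operatorname{Var}_\lambda g\le C(1+\Theta)^4\sum_v\mathbb E_\lambda\big(g(r)-g(r^v)\big)^2.\tag{10}
$$

**Proof.** See Appendix A. □

An agreement factor can be represented by one node of a network. For signs $\sigma_v=\pm1$ and $a>0$,

$$
1+a\,\mathbf 1(\sigma\text{ is constant on }A)\ \propto\sum_{s\in\{-1,0,1\}}\rho_A(s)\prod_{v\in A}(1+s\sigma_v),
\qquad\frac{\rho_A(0)}{1-\rho_A(0)}=\frac{2^{|A|-1}}a.\tag{11}
$$

The new node is joined to each member of $A$ by an edge of weight one. By Lemma 1, it meets the hypothesis of Theorem 2 if $|A|\le3$ or $a\ge2^{|A|-2}$. Given $\sigma$, its magnitude is one with probability $\frac a{1+a}\mathbf 1(\sigma\text{ is constant on }A)$. This magnitude is therefore the usual SW indicator that the link is on.

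### 4.3 Polynomial Mixing

**Theorem 3.** *For every admissible posterior, SWC-R satisfies $\operatorname{Var}_\pi f\le B\mathcal E(f)$ for all $f$, where*

$$B=C\,2^kN^2L^9/\rho_*.$$

*Consequently, $\tau(\varepsilon)\le\lceil B\log(1/(\varepsilon\pi_{\min}))\rceil$.*

**Proof.** Let $\mathcal E_{\rm G}$ and $\mathcal E_{\rm R}$ be the Dirichlet forms of the Gibbs and reflection steps, so that $\mathcal E=(\mathcal E_{\rm G}+\mathcal E_{\rm R})/2$. Put $r=(|x_v|)_v$ and $g(r)=\mathbb E_\pi[f\mid r]$. As in the decomposition method [19], we bound the two terms of

$$
\operatorname{Var}_\pi f=\mathbb E\operatorname{Var}(f\mid r)+\operatorname{Var}g.\tag{12}
$$

*Step 1: signs.* Fix $r$. Give a sign $\sigma_v$ to each vertex with $r_v>0$, and add a ghost vertex $o$ with sign $\sigma_o$. Place agreement factors on the edges, the cliques, and the pairs $\{v,o\}$, with respective parameters

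$$
a=e^{2J_{uv}r_ur_v}-1,\qquad a=e^{\beta_A}-1,\qquad a=e^{2h_vr_v}-1.
$$

Omit factors with $a=0$. The labeling $x_v=r_v\sigma_v\sigma_o$, with $x_v=0$ where $r_v=0$, has law $\pi(\cdot\mid r)$.

Represent every factor by (11). The resulting network has at most $L$ link nodes and $\Theta\le2L$. By (2) and Lemma 1, Theorem 2 applies to it. Its magnitudes record the set $\omega$ of links that are on. Given $\omega$, the components have independent uniform signs.

Let $\bar f(\omega)=\mathbb E[f\mid r,\omega]$. Adding a link $A$ to $\omega$ conditions these signs on an event of probability at least $2^{1-k}$. By Jensen's inequality,

$$
\big(\bar f(\omega\cup\{A\})-\bar f(\omega)\big)^2\le2^{k-1}\operatorname{Var}(f\mid r,\omega).
$$

Apply Theorem 2 to $\bar f$, use the law of total variance, and average over $r$. This gives

$$
\mathbb E\operatorname{Var}(f\mid r)\le C2^kL^5\,\mathbb E\operatorname{Var}(f\mid r,\omega).\tag{13}
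$$

Write $x^U$ for $x$ with the signs on $U$ reversed. The Efron-Stein inequality gives

$$
\mathbb E\operatorname{Var}(f\mid r,\omega)\le\tfrac14\,\mathbb E\sum_{U\not\ni o}\big(f(x)-f(x^U)\big)^2,
$$

where $U$ ranges over components of $\omega$. Given $x$, the links inside $V$ are distributed as in (7). A component of those links has no link to $o$ with probability exactly (8), and the algorithm selects it with probability at least $1/N$. Hence

$$
\mathbb E\operatorname{Var}(f\mid r,\omega)\le\tfrac N2\,\mathcal E_{\rm R}(f).\tag{14}
$$

*Step 2: magnitudes.* Form a second network from $V$, with its label laws $\rho_v$, and a binary ghost $o$. Represent the cliques by (11). For a large integer $M$, replace each edge $uv$ by $M$ parallel edges of weight $J_{uv}/M$. Join each $v$ to $o$ by $M$ edges of weight $h_v/M$. Omit edges of weight zero. Then $\Theta\le L$, and Theorem 2 applies.

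As $M\to\infty$, the law of $(s_vs_o)_{v\in V}$ tends to $\pi$. Since $g$ depends only on the magnitudes in $V$, the limit of (10) is

$$
\operatorname{Var}g\le CL^4\sum_{v\in V}\mathbb E_\pi\big(g(r)-g(r^v)\big)^2.\tag{15}
$$

*Step 3: changing one magnitude.* Binary vertices contribute nothing to (15). Any other vertex $v$ belongs to no clique. Its conditional law is therefore proportional to $\rho_v(s)e^{bs}$, where $b=h_v+\sum_uJ_{uv}x_u$.

Let $T_vx$ be obtained by setting $x_v=1$ if $b\ge0$ and $x_v=-1$ otherwise. This label has conditional probability at least $\rho_*$. It follows that the law of $T_vx$ is at most $\pi/\rho_*$ pointwise. It also follows that a Gibbs step moves from $x$ to $T_vx$ with probability at least $\rho_*/N$. The magnitudes of $T_vx$ are $r^v$, and

$$
g(r)-g(r^v)=[g(r)-f(x)]+[f(x)-f(T_vx)]+[f(T_vx)-g(r^v)].
$$

Squaring, averaging, and summing over $v$ gives

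$$
\sum_v\mathbb E\big(g(r)-g(r^v)\big)^2\le\frac{6N}{\rho_*}\Big(\mathbb E\operatorname{Var}(f\mid r)+\mathcal E_{\rm G}(f)\Big).\tag{16}
$$

Equations (12)–(16) prove the variance bound. The Gibbs kernel is an average of orthogonal projections, so all eigenvalues of SWC-R are at least $-1/2$. Now apply (3). □

Because Theorem 1 holds for every posterior, the bound tolerates an arbitrary additional energy term. That term may be global or asymmetric.

**Corollary 1.** *Let $\pi'\propto\pi e^\varphi$, where $\pi$ is admissible and $0\le\varphi\le b$. Run SWC-R with the link probabilities of $\pi$, using $\pi'$ in (6) and in the Gibbs step. Then Theorem 3 holds for $\pi'$ with $B$ replaced by $e^{2b}B$.*

**Proof.** Let $Z'=\mathbb E_\pi e^\varphi$. Then $Z'\operatorname{Var}_{\pi'}f\le e^b\operatorname{Var}_\pi f$. After multiplication by $Z'$, the stationary flow of each reflection move is at least its former value. That of each Gibbs move is at least $e^{-b}$ times its former value. □

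## 5 Applications—Three Labels and Cliques

We call sampling from a family of posteriors *#BIS-hard* if an efficient sampler would give a fully polynomial randomized approximation scheme for #BIS. Efficient means that total variation error $\varepsilon$ is achieved in time polynomial in $L$, the input length, and $1/\varepsilon$. Both thresholds use the following lemma.

**Lemma 3.** *Let $\rho$ be a label law whose second and fourth moments satisfy $\mu_4>3\mu_2^2$.*

*(a) There are a rational $\beta>0$ and a real $h>0$ for which $\Psi$ has exactly two minimizers, $0<m_1<m_2<1$. For each $m_0\in(m_1,m_2)$ and large $N$, some field $h_N=h+O(\log N/N)$ gives $\pi(m>m_0)=1/2$.*

*(b) If $\rho$ has rational labels and probabilities, sampling (1) with all $\rho_v=\rho$ and no cliques is #BIS-hard.*

**Proof.** See Appendix B. □

### 5.1 Application I: Three Labels

With labels $-1,0,1$ and no cliques, (1) is the Blume-Capel model. Reflected clusters are now monochromatic, so we obtain a result about the original algorithm of [1].

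**Theorem 4.** *(a) Suppose that $\rho_v(0)\le2/3$ for every $v$. Run SWC-1 or SWC-2 with $q_e=1-e^{-2J_e}$ and uniform proposals from the three labels. Its equal mixture with the Gibbs sampler satisfies (3) with $B=CN^2L^9$. Without Gibbs steps, it satisfies (3) with $B=Ce^{2\Delta}N^2L^9$, where $\Delta=\max_v\sum_uJ_{uv}$.*

*(b) Fix a common label law with $2/3<\rho(0)<1$. There are posteriors with $L=O(N^2)$ on which every monochromatic chain has $\tau(1/4)\ge e^{cN}$. If $\rho(0)$ is rational, sampling is #BIS-hard.*

**Proof.** (a) The posterior is admissible by Lemma 1, and $\rho_*\ge1/6$. Consider a set with a common nonzero label. It has the same probability of being a component in the original algorithm as in SWC-R, and its sign reversal has the same acceptance probability. It is selected with probability at least $1/N$, and reversal is proposed with probability $1/3$. Thus (14) holds with an extra factor of three, which proves the first claim.

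Without Gibbs steps, use the singleton cluster $\{v\}$ to move from $x$ to $T_vx$. The two cut products $w,w'$ are at least $e^{-2\Delta}$. The move therefore has probability at least

$$
\frac1{3N}\min\Big\{w,\ w'\frac{\pi(T_vx)}{\pi(x)}\Big\}\ge\frac{e^{-2\Delta}\rho_*}{3N}.
$$

So (16) holds with $3e^{2\Delta}\mathcal E(f)$ in place of $\mathcal E_{\rm G}(f)$. The chain stays put with probability at least $1/3$, so its eigenvalues are at least $-1/3$ and (3) applies.

(b) Here $\mu_2=\mu_4=1-\rho(0)<1/3$, so Lemma 3 applies. For $t>0$, the probability $\rho^t(1)$ strictly increases with $t$, while $\rho^t(0)$ and $\rho^t(-1)$ strictly decrease. The two dominant histograms thus differ in all three coordinates. Apply Lemma 2. □

Under the hypothesis of (a), the unmodified algorithm of [1] is therefore polynomial on bounded-degree graphs at every fixed temperature.

### 5.2 Application II: Clique Potentials

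Clique terms express a preference for a whole region to share one label.

**Theorem 5.** *Consider posteriors (1) in which all vertices are binary.*

*(a) Suppose that $e^{\beta_A}-1\ge\frac14\,2^{|A|}$ for every clique with at least four vertices. Then SWC-R satisfies (3) with $B=C2^kN^2L^9$. The cliques may overlap arbitrarily.*

*(b) For every rational $0<\gamma<1/4$ and every sufficiently large fixed $k$, sampling is #BIS-hard, even with disjoint cliques of size $k$ and $e^{\beta_A}-1=\gamma2^k$.*

**Proof.** Part (a) follows from Theorem 3. For (b), let $\rho$ be the law of the average sign in one isolated clique. With probability $b=2\gamma/(1+2\gamma)<1/3$, this average is a uniform sign. Otherwise it is the mean of $k$ independent uniform signs. Both $\mu_2$ and $\mu_4$ tend to $b$ as $k\to\infty$, so $\mu_4>3\mu_2^2$ for large $k$.

Given a posterior with label law $\rho$, replace each vertex by a clique. Replace each coupling $J$ by couplings $J/k^2$ between all members of the two cliques. Replace each field $h$ by fields $h/k$ on the members. The clique averages then follow the given posterior, and Lemma 3(b) applies. □

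## 6 Discussion

The theorem of Barbu and Zhu makes cluster moves valid for arbitrary posteriors. We have shown that, once clusters may be reflected, these moves give polynomial mixing for all admissible posteriors. For three labels, the boundary is the mean-field tricritical point, which lies strictly beyond the Lee-Yang range.

The polynomial bound does not cover Potts interactions with three or more labels, or data of both signs, except for perturbations with $b=O(\log L)$ in Corollary 1. For general label laws, admissibility and the hardness condition of Lemma 3 leave a gap. The exact threshold for a fixed clique size also remains open. We have not tried to optimize the exponent of $L$.

## Appendix A

**Proof of Theorem 2.** We expand the network into even subgraphs, join pairs of subgraphs by paths, and bound the weight carried by those paths.

*The expansion.* Split every edge into two half-edges, one at each endpoint. A *state* $\xi$ is a set of half-edges with even degree $d_v(\xi)$ at every node. An edge is *full* if both its halves are in $\xi$, and *broken* if exactly one is. Let $|\xi|$ be the number of full edges. With $\mu_{v,j}$ denoting the $j$th moment of $\rho_v$, define

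$$
w(\xi)=\prod_{e\text{ full}}\theta_e\prod_{e\text{ broken}}\sqrt{\theta_e}\ \prod_v\mu_{v,d_v(\xi)},\qquad
K(\xi,r)=\prod_v\frac{\rho_v(|s|=r_v)\,r_v^{d_v(\xi)}}{\mu_{v,d_v(\xi)}},
$$

where $0^0=1$. For each $\xi$, the kernel $K(\xi,\cdot)$ is a product probability distribution.

Let $\Omega_\varnothing$ be the set of states with no broken edge, and let $Z=w(\Omega_\varnothing)$. Odd moments vanish, so expanding (9) shows that the law of the magnitudes is

$$
\lambda(r)=Z^{-1}\sum_{\xi\in\Omega_\varnothing}w(\xi)K(\xi,r).\tag{17}
$$

Put $d(r)=\sum_v(g(r)-g(r^v))^2$. Let $G(\xi)$ and $D(\xi)$ be the means of $g$ and $d$ under $K(\xi,\cdot)$. The Efron-Stein inequality bounds the variance of $g$ under $K(\xi,\cdot)$ by $D(\xi)$. Hence

$$
\operatorname{Var}_\lambda g\le\mathbb E_\lambda d+\operatorname{Var}G,\tag{18}
$$

where the last variance is under $w/Z$ on $\Omega_\varnothing$.

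If two states $\xi,\eta$ differ only at node $v$, then $g(r^v)$ has the same mean under both kernels. Consequently,

$$
(G(\xi)-G(\eta))^2\le2D(\xi)+2D(\eta).\tag{19}
$$

*States with broken edges.* Let $H$ be empty or consist of two half-edges on distinct edges. Let $\theta_H$ be the product of the weights of those edges. Let $\Omega_H$ consist of the states that contain $H$ and whose broken edges are exactly the edges of $H$. For any set $T$ of other edges, with $\theta_T=\prod_{e\in T}\theta_e$, we claim that

$$
\sum_{\xi\in\Omega_H,\ T\text{ full}}w(\xi)K(\xi,r)\le\sqrt{\theta_H}\,\theta_T\,Z\lambda(r).\tag{20}
$$

Write $\mathbb E_0$ for expectation under $\prod_v\rho_v$. The left side equals

$$
\sqrt{\theta_H}\,\theta_T\ \mathbb E_0\Big[\mathbf 1(|s|=r)\,R(s)\prod_{e=uv}{}'\,(1+\theta_es_us_v)\Big].
$$

Here $R(s)$ is the product of the labels at the half-edges of $H$ and $T$, and the primed product omits their edges. Its factors are nonnegative and $R(s)\le1$, so replacing $R$ by $1$ gives an upper bound. The resulting expectation is the sum of $w(\xi)K(\xi,r)$ over the states of $\Omega_\varnothing$ that avoid the omitted edges. By (17), this is at most $Z\lambda(r)$, which proves (20).

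Since $(1+n)^2=1+3n+2\binom n2$, summing (20) over sets $T$ of at most two edges gives, for $j\in\{0,2\}$,

$$
\sum_{\xi\in\Omega_H}w(\xi)(1+|\xi|)^jK(\xi,r)\le2(1+\Theta)^j\sqrt{\theta_H}\,Z\lambda(r).\tag{21}
$$

*Pairings at one node.* Fix a node, with moments $\mu_j$. Let $\ell\ge0$, and let $n$ be even and at most the degree of the node. There are coefficients $c_j\ge0$ such that

$$
\sum_{i=0}^n\binom ni\mu_{\ell+i}\mu_{\ell+n-i}\,y^iz^{n-i}=\sum_{j=0}^{n/2}c_j(y^2+z^2)^{n/2-j}(2yz)^j.\tag{22}
$$

For an admissible law, the left side is $n!$ times the part of degree $n$ in $F^{(\ell)}(y)F^{(\ell)}(z)$. At a node of degree at most three, $n$ is $0$ or $2$, and (22) follows from nonnegativity of the moments.

Define $b_{\ell,n}(j)=c_j\big/\big((n-1)!!\binom{n/2}j\big)$, with $(-1)!!=1$. For a pairing $M$ of an $n$-element set and a subset $U$, let $j(M,U)$ count the pairs with exactly one element in $U$. Then

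$$
\sum_Mb_{\ell,n}(j(M,U))=\mu_{\ell+|U|}\,\mu_{\ell+n-|U|}.\tag{23}
$$

Indeed, the left side depends only on $|U|$. Multiplying it by $y^{|U|}z^{n-|U|}$ and summing over $U$ gives the right side of (22). Comparing coefficients proves (23).

*Pairings for two states.* Given states $\xi,\xi'$, let $\ell_v$ and $n_v$ be the degrees of $\xi\cap\xi'$ and $\xi\triangle\xi'$ at $v$. Each $n_v$ is even. Let $M$ pair the half-edges of $\xi\triangle\xi'$ at every node, and let $j_v$ count the pairs at $v$ with exactly one element in $\xi$.

Define $W(\xi,\xi',M)$ as the product of the edge factors of $w(\xi)w(\xi')$ and the numbers $b_{\ell_v,n_v}(j_v)$ of all nodes. Then $W\ge0$, and (23) gives

$$
\sum_MW(\xi,\xi',M)=w(\xi)w(\xi').\tag{24}
$$

Toggling one pair of $M$ in both states preserves their intersection, their symmetric difference, and every $j_v$. It therefore preserves $W$.

*The paths.* Let $S,S'\in\Omega_\varnothing$. Their symmetric difference consists of whole edges, say $t$ of them, and $M$ splits these edges into closed trails. Order the trails, and choose a starting pair and a direction on each, by a rule depending only on $M$. Toggle the $t$ pairs in this order. This gives paths

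$$S=\xi_0,\ldots,\xi_t=S',\qquad S'=\xi'_0,\ldots,\xi'_t=S.$$

At any time, at most one trail is partly toggled. Thus $\xi_i\in\Omega_H$ and $\xi'_i\in\Omega_{\bar H}$ for some $H$, where $\bar H$ consists of the opposite halves. Also $t\le|\xi_i|+|\xi'_i|+2$. By Cauchy-Schwarz and (19),

$$(G(S)-G(S'))^2\le4t\sum_{i=0}^tD(\xi_i).$$

Multiply by $W(S,S',M)/(2Z^2)$ and sum over $S,S',M$. By (24), the left side becomes $\operatorname{Var}G$. On the right, $(\xi_i,\xi'_i,M,i)$ determines $(S,S')$, and $W(S,S',M)=W(\xi_i,\xi'_i,M)$. There are $t+1$ choices of $i$. Using (24) again,

$$
\operatorname{Var}G\le\frac2{Z^2}\sum_H\sum_{\xi\in\Omega_H}\sum_{\xi'\in\Omega_{\bar H}}w(\xi)w(\xi')\,(|\xi|+|\xi'|+3)^2D(\xi).
$$

The square is at most $5\big((1+|\xi|)^2+(1+|\xi'|)^2\big)$. Bound the sum over $\xi$ by (21) integrated against $d(r)$, and the sum over $\xi'$ by (21) summed over $r$. This yields

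$$
\operatorname{Var}G\le C(1+\Theta)^2\,\mathbb E_\lambda d\ \sum_H\theta_H.
$$

Finally, $\sum_H\theta_H\le1+2\Theta^2$. Together with (18), this proves (10). □

## Appendix B

**Proof of Lemma 3.** We use a first-order transition to build a two-state gadget, following the idea of Goldberg and Jerrum [13].

*Two phases.* We have $\psi^{(4)}(0)=\mu_4-3\mu_2^2>0$, and $\psi''(t)\to0$ as $|t|\to\infty$. Thus $\psi''$ attains its maximum at some $t_*>0$. Put $m_*=\psi'(t_*)>0$, $\beta_0=1/\psi''(t_*)$, and $f_\beta(m)=I(m)-\beta m^2/2$.

Since $I''(\psi'(t))=1/\psi''(t)$, the analytic function $f_{\beta_0}''$ is nonnegative and has isolated zeros, one of them at $m_*$. Hence $f_{\beta_0}$ is strictly convex and even, and $f'_{\beta_0}(m_*)>0$. Choose an interval $U\subset(0,1)$ around $m_*$ on which $I''$ strictly decreases up to $m_*$ and strictly increases afterward.

For $\beta>\beta_0$ we have $f_\beta''(m_*)<0$. A supporting line at $m_*$ of the convex envelope of $f_\beta$ therefore touches $f_\beta$ on both sides of $m_*$. Let $h$ be its slope. The contact points are the minimizers of $\Psi$.

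As $\beta\downarrow\beta_0$, both $f_\beta$ and its envelope converge uniformly to $f_{\beta_0}$. So $h\to f'_{\beta_0}(m_*)>0$, and all contact points tend to $m_*$. Fix a rational $\beta$ for which $h>0$ and all contact points lie in $U$. On $U$, the function $\Psi''$ has at most two zeros, so $\Psi'$ has at most three. There are thus exactly two minimizers, $m_1<m_2$.

*Balancing the phases.* Fix $m_0\in(m_1,m_2)$. By (5), at field $h$ each side of $m_0$ has weight $\exp\{-N\min\Psi+O(\log N)\}$. Changing the field by $\delta$ multiplies weights, up to a common factor, by $e^{\delta N(m-m_0)}$. A sufficiently large positive or negative multiple of $\log N/N$ therefore makes the corresponding side dominant. By continuity, some $h_N=h+O(\log N/N)$ balances the two sides. This proves (a).

By analyticity, $\Psi(m)-\min\Psi\ge c\operatorname{dist}(m,\{m_1,m_2\})^p$ for some $c>0$ and $p\ge2$. With $\delta_N=N^{-1/(2p)}$, formula (5) gives, at field $h_N$ and for large $N$,

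$$
\pi\big(\operatorname{dist}(m,\{m_1,m_2\})>\delta_N\big)\le e^{-c'\sqrt N}.\tag{25}
$$

For (b), take $m_0$ rational. There are polynomially many histograms, so bisection computes $h_N$ to any inverse polynomial accuracy in polynomial time. The conditional means on the two sides of $m_0$ give rational approximations $\hat m_1,\hat m_2$ to $m_1,m_2$, with error $O(\delta_N)$.

*The reduction.* Take a bipartite graph with $\nu$ vertices, and let $0<\varepsilon<1$. Replace each vertex $a$ by an independent balanced gadget with $N$ vertices and mean label $M_a$. Set

$$t_a=\frac{M_a-\hat m_1}{\hat m_2-\hat m_1},\qquad\kappa=\nu+\lceil\log(1/\varepsilon)\rceil.$$

Multiply the joint distribution by

$$
\exp\Big\{-\kappa\sum_{ab}t_a(1-t_b)\Big\},\tag{26}
$$

where $ab$ runs over the edges, with $a$ on the left and $b$ on the right. This adds positive couplings between gadgets and changes each field by $O(\kappa\nu/N)$. Choose $N$ polynomial in $\nu$ and $1/\varepsilon$, so large that $\kappa\nu^2\delta_N$ is at most a sufficiently small multiple of $\varepsilon$. The fields stay positive, so the result is a posterior of the form (1), with polynomial $L$.

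Let $\tilde t_a=\mathbf 1(M_a>m_0)$. Before multiplication by (26), these are independent bits, each fair up to an error that we can make smaller than $\varepsilon/\nu$. Outside the exceptional events in (25), replacing $t$ by $\tilde t$ changes (26) by a factor $1+O(\varepsilon)$. The exceptional events contribute weight at most $\nu e^{-c'\sqrt N+O(\kappa\nu^2)}\le\varepsilon2^{-\nu}$.

The patterns with $\tilde t_a(1-\tilde t_b)=0$ on every edge correspond to independent sets: take the left vertices with bit $1$ and the right vertices with bit $0$. Each such pattern has weight $2^{-\nu}(1+O(\varepsilon))$. All other patterns together have weight $O(e^{-\kappa}+\varepsilon2^{-\nu})=O(\varepsilon2^{-\nu})$.

A posterior sample therefore yields an independent set whose law is within $O(\varepsilon)$ of uniform. Bipartite graphs are closed under vertex deletion, so the reduction from approximate counting to almost uniform sampling [20] gives the required scheme for #BIS. □
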